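\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{prob}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dn}{^{\downarrow}}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Exact Worst-case Convergence of Consensus Algorithms and a Distributed Positive Observer Over Switching Rooted Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\bf Abstract}: This paper determines how slowly $N+1$ agents can approach consensus when their digraph switches arbitrarily and is only required to have a root at each step. We treat three standard weight rules: edge weights in a given interval $[\mu,\nu]\subset(0,1/(N+1)]$, equal-neighbor weights, and edge and self-weights of at least $\alpha\le 1/2$. For each rule we find the exact worst-case contraction of the disagreement, for every $N$ and every horizon. It is attained by a leader-following network, although the root is free to move. For the first two rules it is attained by one fixed digraph, and under equal-neighbor weights the convergence factor is $1-(1+o(1))/(\mathrm{e}\,N!)$. For the third rule and $N\ge3$, we also find the exact asymptotic rate when only the union of every $T$ consecutive digraphs is rooted. As an application, we obtain the exact range of leader growth rates that the distributed positive observer of Li, Zhang, Tang, and Li can follow under arbitrary switching among leader-rooted digraphs, together with an optimal common Lyapunov function that is linear in the sorted errors.

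\section{Introduction}

Repeated averaging over a time-varying graph is the basic mechanism of consensus protocols and distributed observers. Its convergence is well understood. If the positive weights, including the self-weights, are bounded away from zero and the graphs jointly contain a spanning tree over windows of bounded length, then the agents agree exponentially fast \cite{tsitsiklis,jlm,moreau,renbeard}. The speed of this convergence decides how strongly disturbances are amplified and whether a growing leader can be tracked.

Li, Zhang, Tang, and Li \cite{li} used such an iteration to build a distributed positive observer, and with it solved a leader-following problem for heterogeneous positive agents under arbitrary switching. Their proof uses a quadratic Lyapunov function and assumes bidirectional links among the followers and a marginally stable leader. They also observed that a common linear copositive Lyapunov function can fail to exist for two followers, and suggested that this obstructs more general results. Convergence of such observers on switching digraphs is known when the leader does not grow exponentially \cite{liuhuang}. Positive leaders, however, often model growth. To decide which of them can be followed, one needs the true worst-case rate of the averaging iteration.

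This rate is a joint spectral radius, a quantity that is hard to compute in general \cite{tb}. Here the switching ranges over $2^{\Theta(N^2)}$ digraphs, and common quadratic Lyapunov functions need not exist \cite{otquad}. The standard estimate rests on the fact that a product of $N$ rooted matrices of order $N+1$ with positive diagonals is scrambling \cite{cma,cfn}. It bounds the contraction after $k$ steps by
\begin{equation}\label{eq:classical}
(1-\alpha^{NT})^{\lfloor k/(NT)\rfloor},
\end{equation}
where $\alpha$ is the least positive weight and $T$ is the window length. Exponentially slow examples are known \cite{otspeed,otdeg,cfn}, and tight estimates are available when a spanning tree structure persists in time \cite{ab}. To our knowledge, the exact worst case under unrestricted rooted switching has not been found for any of the standard weight rules.

We find it by ranking the agents at each step and comparing the ranked states with those of one explicit positive system. The contributions are the following.
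\begin{itemize}
\item For digraphs that are rooted at each step, and for the three weight rules of Section \ref{sec:formulation}, we give the exact worst-case contraction at every horizon (Theorem \ref{thm:main}). Moving the root never makes the worst case slower. For interval and equal-neighbor weights, neither does switching. The joint spectral radius and the worst-case disturbance gain follow explicitly.
\item For weights bounded below, sliding windows of any length $T$, and $N\ge3$, we give the exact asymptotic rate (Theorem \ref{thm:window}). This is the sharp form of \eqref{eq:classical}. The exponent $NT$ of $\alpha$ becomes $(N-1)T+1$, and the contraction takes place once per window.
\item We give a necessary and sufficient condition on a positive leader for the observer of \cite{li}, with gain at most $1/(N+1)$, to converge on all sequences of leader-rooted digraphs (Theorem \ref{thm:observer}). We also show that a linear copositive Lyapunov function with the optimal rate exists once the errors are sorted (Proposition \ref{prop:lyap}).
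\end{itemize}

Section \ref{sec:pre} fixes the notation and states the problem. Section \ref{sec:main} contains the results and their proofs. Section \ref{sec:discuss} discusses Lyapunov functions and earlier work, Section \ref{sec:example} evaluates the formulas, and Section \ref{sec:conclusion} concludes.

\section{Preliminary}\label{sec:pre}

\subsection{Graph theory}

There are $n=N+1\ge2$ agents, labeled $0,\dots,N$. The digraph of a row-stochastic matrix $W$ has an edge from $j$ to $i\ne j$ when $W_{ij}>0$, and we then say that $i$ hears $j$. A root is a node from which all others are reachable. A digraph, or its matrix, is \emph{rooted} if it has a root. It is \emph{leader-rooted} if node $0$ is a root and hears nobody. In that case node $0$ is the leader and the other nodes are followers. Our upper bounds use connectivity in one way only: if a nonempty set of nodes misses a root, then some edge enters it.

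\subsection{Positive system and sorted vectors}

Inequalities between vectors or matrices are entrywise, $\one$ is the all-one vector, and $\one_S$ is the indicator of a set $S$. We write $\rho(\cdot)$ for the spectral radius. A system $\xi(k+1)=P\xi(k)$ is positive if $P\ge0$. We use two consequences of the Perron--Frobenius theorem \cite{bp}. If $P\ge0$ is irreducible, then $\rho(P)^k\le\|P^k\one\|_\infty\le c\rho(P)^k$ for a constant $c$. If $h$ has positive entries and $ah\le Ph\le bh$, then $a\le\rho(P)\le b$.

A vector is \emph{sorted} if its entries are nonincreasing. Given $z\in\R^n$, we rank the agents from $1$ to $n$ by nonincreasing value, breaking ties arbitrarily. We write $z\dn=(z_{[1]},\dots,z_{[n]})$ for the sorted vector and put $\diam z=z_{[1]}-z_{[n]}$. Define
\[
D_m(z)=\max\{z_{[a]}-z_{[n+1-b]}\colon a,b\ge1,\ a+b=m+1\},\qquad 1\le m\le n .
\]
This is the largest diameter that can remain after $m-1$ entries are removed from the two ends of $z\dn$. It satisfies $\diam z=D_1\ge\dots\ge D_n=0$ and
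\begin{equation}\label{eq:pair}
z_{[a]}-z_{[n+1-b]}\le D_{\min\{a+b-1,\,n\}}(z),\qquad 1\le a,b\le n .
\end{equation}
We call $D(z)=(D_1,\dots,D_N)$ the \emph{profile} of $z$. Note that $D(-z)=D(z)$. For every $\xi\in\R^N$ we use the convention $\xi_{N+1}=0$.

\subsection{Problem formulation}\label{sec:formulation}

Consider the iteration
\begin{equation}\label{sys:avg}
z(k+1)=W(k)z(k),
\end{equation}
where all $W(k)$ are row-stochastic and obey one of the following rules.
\begin{itemize}
\item[(a)] \emph{Interval weights.} Each off-diagonal entry lies in $\{0\}\cup[\mu,\nu]$, where $0<\mu\le\nu\le1/n$. For $\mu=\nu$ this is the rule $W=I-\mu L$ of \cite{li}, with $L$ the Laplacian.
\item[(b)] \emph{Equal-neighbor weights.} Each agent takes the arithmetic mean of its own value and the values it hears \cite{jlm,cma}.
\item[(c)] \emph{Weights bounded below.} The diagonal is positive and each positive entry is at least $\alpha$, where $0<\alpha\le1/2$ \cite{tsitsiklis,moreau}. For $\alpha>1/2$ no edge would be possible.
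\end{itemize}

\begin{prob}\label{prob}
For a given rule and each $k\ge0$, find the least number $\tau_k$ such that
\[
\diam z(k)\le\tau_k\diam z(0)
\]
for every $z(0)$ and every sequence of rooted matrices obeying the rule. The root may change at each step.
\end{prob}

Thus $\tau_k$ is the largest Dobrushin coefficient of a product of $k$ admissible matrices. The limit of $\tau_k^{1/k}$ is the joint spectral radius of these matrices on $\R^n/\operatorname{span}\{\one\}$.

\section{Main Result}\label{sec:main}

The answer is expressed through an $N\times N$ matrix $P$. For the three rules and $1\le j\le N$, it is given by
\begin{equation}\label{eq:P}
(P\xi)_j=\begin{cases}
\xi_j+\nu\sum_{l<j}(\xi_l-\xi_j)-\mu(\xi_j-\xi_{j+1}) & \text{under (a)},\\[2pt]
(\xi_1+\dots+\xi_{j+1})/(j+1) & \text{under (b)},\\[2pt]
(1-\alpha)\xi_1+\alpha\xi_{j+1} & \text{under (c)}.
\end{cases}
\end{equation}
In each case $P$ is nonnegative, irreducible, and substochastic, and its last row sum is less than one. Hence $\rho(P)<1$.

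Let $\G^*$ be the leader-rooted digraph in which follower $j$ hears $1,\dots,j-1$ and $j+1$, where $N+1$ stands for the leader. Under (a) and (b), $P$ describes the followers on $\G^*$ when the leader is at zero. Under (a), the edge from $j+1$ to $j$ has weight $\mu$ and the other edges have weight $\nu$.

Under (c), $P$ describes the sorted follower values on a \emph{rotating star}, again with the leader at zero and the followers nonnegative. The largest follower gives weight $\alpha$ to the leader and $1-\alpha$ to itself. Every other follower gives weight $1-\alpha$ to the largest one and $\alpha$ to itself. The largest follower then becomes the smallest, and the others move up one rank.

\subsection{Digraphs rooted at each step}

We treat (b) and (c) together. Let $\Omega$ be a compact set of probability vectors in $\R^n$ that is invariant under permutations of coordinates, with all positive entries bounded away from zero. Suppose it contains a vector with exactly one positive entry and a vector with exactly two. A matrix obeys the \emph{exchangeable rule} $\Omega$ if its rows lie in $\Omega$ and its diagonal is positive. Rules (b) and (c) are of this type. For $\xi\in\R^N_+$ and $1\le j\le N$, put
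\[
\Phi(\xi)_j=\max\Big\{\sum_{l=1}^n\omega_l\xi_l\colon \omega\in\Omega,\ \omega_l>0\text{ for some }l\ge j+1\Big\}.
\]
The map $\Phi$ is monotone, and its values are sorted and nonnegative.

\begin{lem}\label{lem:exch}
For every exchangeable rule, $\tau_k=[\Phi^k(\one)]_1$. This value is attained by leader-rooted matrices.
\end{lem}

\begin{proof}
We first show that every rooted $W$ obeying the rule satisfies
\begin{equation}\label{eq:profile}
D(Wz)\le\Phi(D(z)).
\end{equation}
Let $y=Wz$ and fix $a,b\ge1$ with $a+b=m+1\le n$. Let $S$ consist of the first $a$ agents in the ranking by $y$, and $S'$ of the last $b$. These sets are disjoint, so an edge enters at least one of them. By the symmetry $z\mapsto-z$, we may assume that an edge enters $S$.

Since the diagonal is positive, the supports of the rows in $S$ cover at least $a+1$ agents, and those of the rows in $S'$ cover at least $b$. Now rank the agents by $z$. Some $i\in S$ puts positive weight on a rank of at least $a+1$. Some $i'\in S'$ puts positive weight on a rank of at least $b$, counted from the bottom.

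Let $\mathsf I$ be the rank of an agent drawn according to row $i$. Let $\mathsf J$ be the rank, counted from the bottom, of an agent drawn according to row $i'$. Their largest possible values $a'$ and $b'$ satisfy $a'+b'-1\ge m+1$. By \eqref{eq:pair}, every coupling of $\mathsf I$ and $\mathsf J$ gives
\[
y_{[a]}-y_{[n+1-b]}\le y_i-y_{i'}=\mathbb E\big[z_{[\mathsf I]}-z_{[n+1-\mathsf J]}\big]\le\mathbb E\,D_{\min\{\mathsf I+\mathsf J-1,\,n\}}(z).
\]
Suppose that $\Pr(\mathsf I=a')\le\Pr(\mathsf J=b')$. Choose a coupling in which $\mathsf I=a'$ implies $\mathsf J=b'$, and let $c=\min\{a'+b'-1,n\}$. Since the profile is sorted, the last expectation is at most
\[
\sum_{l<a'}\Pr(\mathsf I=l)D_l(z)+\Pr(\mathsf I=a')D_c(z).
\]
As $c\ge a'$, the coefficients form a permutation of row $i$, which belongs to $\Omega$. As $c\ge m+1$, the sum is at most $\Phi(D(z))_m$. If instead $\Pr(\mathsf I=a')>\Pr(\mathsf J=b')$, exchange the roles of $\mathsf I$ and $\mathsf J$. This proves \eqref{eq:profile}. If $\diam z(0)=1$, then $D(z(0))\le\one$, and monotonicity gives $\tau_k\le[\Phi^k(\one)]_1$.

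For the converse, let the leader have value $0$ and rank $n$, and let the sorted follower values be $\xi\ge0$. We claim that $\Phi(\xi)_j$ has a maximizer $\omega^j$ whose entries $1$ and $j+1$ are positive. Start from any maximizer. If entry $j+1$ vanishes, exchange it with a later positive entry. If the result is a unit vector, replace it by a member of $\Omega$ with support $\{1,j+1\}$. Otherwise, if entry $1$ vanishes, exchange it with a positive entry other than $j+1$. None of these changes lowers the objective.

Give the row $\omega^N$ to the follower of rank $1$, and give $\omega^j$ to the follower of rank $j+1$ for $j<N$. The leader keeps its value. The diagonal is positive, the follower of rank $1$ hears the leader, and all other followers hear that follower. The matrix is therefore leader-rooted and obeys the rule, and the new sorted follower values are $\Phi(\xi)$. Iterating from $\xi=\one$ gives equality.
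\end{proof}

Rule (a) is not exchangeable, because the self-weight has a special role. We handle it by first reducing all rooted matrices to $2N$ special ones. For $1\le t\le N$, define $n\times n$ matrices by
\begin{align*}
(Y_t^0z)_a&=\begin{cases}z_a+\nu\sum_{l<a}(z_l-z_a),&a\le t,\\ z_a-\nu\sum_{l>a}(z_a-z_l),&a>t,\end{cases}\\
(Y_t^+z)_a&=\begin{cases}(Y_t^0z)_a-\mu(z_a-z_{a+1}),&a\le t,\\ (Y_t^0z)_a,&a>t,\end{cases}\\
(Y_t^-z)_a&=\begin{cases}(Y_t^0z)_a,&a\le t,\\ (Y_t^0z)_a+\mu(z_{a-1}-z_a),&a>t.\end{cases}
\end{align*}
All of them fix $\one$. The reflection $(Jz)_a=-z_{n+1-a}$ is a symmetric matrix that preserves sortedness and profiles, and $Y_t^-=JY_{n-t}^+J$.

\begin{lem}\label{lem:reduce}
Let $W$ be rooted and obey (a). Let $v\in\R^n$ be sorted with zero sum, and choose $t\le N$ with $v_t\ge0\ge v_{t+1}$. Rank the agents by $z\in\R^n$, and let $r$ be the rank of a root. Put $Y=Y_t^+$ if $r>t$, and $Y=Y_t^-$ otherwise. Then
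\[
v^\top(Wz)\dn\le v^\top Yz\dn ,
\]
and $Y^\top v$ is sorted with zero sum.
\end{lem}

\begin{proof}
The function $y\mapsto v^\top y\dn$ is the maximum of $v^\top\Pi y$ over permutation matrices $\Pi$. It is therefore sublinear, and it is unchanged by adding multiples of $\one$. Let $S_s$ be the set of the first $s$ agents and let $g_s=z_{[s]}-z_{[s+1]}\ge0$. Then $z=z_{[n]}\one+\sum_{s=1}^Ng_s\one_{S_s}$, and so
\begin{equation}\label{eq:layer}
v^\top(Wz)\dn\le\sum_{s=1}^Ng_s\,v^\top(W\one_{S_s})\dn .
\end{equation}

Fix $s$, and put $y=W\one_{S_s}$ and $\chi_s=(\one_{S_s})\dn$. The entries of $y$ on $S_s$ lie in $[1-(n-s)\nu,1]$, and the others lie in $[0,s\nu]$. Since $n\nu\le1$, the former can be taken as the first $s$ entries of $y\dn$. By direct substitution, $(Y_t^0\chi_s)_a$ is the upper end of the range of $y_{[a]}$ for $a\le t$, and the lower end for $a>t$. Hence
\[
v_a\big(y_{[a]}-(Y_t^0\chi_s)_a\big)\le0\qquad\text{for all }a .
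\]
If $r>t$ and $s\le t$, an edge enters $S_s$. Then $y_{[s]}\le1-\mu$, so the term $a=s$ is at most $-\mu v_s$. If $r\le t$ and $s\ge t$, an edge enters the complement of $S_s$. Then $y_{[s+1]}\ge\mu$, so the term $a=s+1$ is at most $\mu v_{s+1}$. These two bounds are the respective values of $v^\top(Y-Y_t^0)\chi_s$, and in the remaining cases that value is zero. Thus $v^\top y\dn\le v^\top Y\chi_s$ for every $s$. Substituting in \eqref{eq:layer} proves the inequality.

The sum of $Y^\top v$ is zero because $Y\one=\one$. By reflection, it suffices to prove sortedness for $Y=Y_t^+$. Let $p$ be the positive part of $v$, with $p_0=0$. The entries of $p'=Y^\top p$ are
\[
p'_l=(1-(l-1)\nu-\mu)p_l+\nu\sum_{a>l}p_a+\mu p_{l-1}.
\]
For $l\le N$, it follows that
\begin{equation}\label{eq:dual}
p'_l-p'_{l+1}=(1-l\nu-\mu)(p_l-p_{l+1})+(\nu-\mu)p_l+\nu p_{l+1}+\mu p_{l-1}\ge0 .
\end{equation}
The same computation, reflected and with $\mu$ replaced by $0$, shows that $Y^\top(v-p)$ is sorted. Hence so is the sum $Y^\top v$.
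\end{proof}

\begin{lem}\label{lem:Y}
Let $z$ be sorted and let $Y$ be $Y_t^+$ or $Y_t^-$. Then $Yz$ is sorted and $D(Yz)\le PD(z)$, with $P$ as in case (a) of \eqref{eq:P}.
\end{lem}

\begin{proof}
By reflection we may take $Y=Y_t^+$. Let $y=Yz$ and $g_s=z_s-z_{s+1}$. The difference $y_s-y_{s+1}$ equals $(1-s\nu-\mu)g_s+\mu g_{s+1}$ for $s<t$. It is at least $(1-\mu)g_t$ for $s=t$, and it equals $(1-(n-s)\nu)g_s$ for $s>t$. Thus $y$ is sorted.

Because $\mu\le\nu$, the following bounds hold on both sides of $t$, for all $a\le N$ and $c\le n$:
\[
y_a\le z_a+\nu\sum_{l<a}(z_l-z_a)-\mu g_a,\qquad y_c\ge z_c-\nu\sum_{l>c}(z_c-z_l).
\]
Write $\Delta_{a,b}=z_a-z_{n+1-b}$ and let $a+b=m+1\le n$. Subtraction gives
\[
y_a-y_{n+1-b}\le(1-(m-1)\nu-\mu)\Delta_{a,b}+\mu\Delta_{a+1,b}+\nu\sum_{l<a}\Delta_{l,b}+\nu\sum_{l<b}\Delta_{a,l}.
\]
By \eqref{eq:pair}, the first sum is at most $D_b(z)+\dots+D_{m-1}(z)$, and the second is at most $D_1(z)+\dots+D_{b-1}(z)$. Also $\Delta_{a,b}\le D_m(z)$ and $\Delta_{a+1,b}\le D_{m+1}(z)$. The right side is therefore at most $(PD(z))_m$.
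\end{proof}

We can now solve Problem \ref{prob}.

\begin{thm}\label{thm:main}
Under each of the rules (a), (b), and (c), for all $N\ge1$ and $k\ge0$,
\[
\tau_k=[P^k\one]_1 .
\]
Under (a) and (b), this value is attained for all $k$ by the fixed digraph $\G^*$. Under (c), it is attained by the rotating star, and it equals the probability that $k$ independent trials with success probability $\alpha$ contain no $N$ consecutive successes.
\end{thm}

\begin{proof}
Start the leader at $0$ and the followers at $1$. The networks described after \eqref{eq:P} then give $\tau_k\ge\|P^k\one\|_\infty\ge[P^k\one]_1$. It remains to prove the upper bound.

Under (a), let $v=(1,0,\dots,0,-1)^\top$. Lemma \ref{lem:reduce} gives a matrix $Y(k-1)$ of the form $Y_t^\pm$ with
\[
\diam z(k)=v^\top z(k)\dn\le\big(Y(k-1)^\top v\big)^\top z(k-1)\dn .
\]
The vector $Y(k-1)^\top v$ is again sorted with zero sum, so we may continue backward to time $0$. Applying Lemma \ref{lem:Y} forward in time then yields
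\[
\diam z(k)\le v^\top Y(k-1)\cdots Y(0)z(0)\dn\le[P^kD(z(0))]_1\le[P^k\one]_1\diam z(0).
\]

Under (b), suppose that $\xi\ge0$ is sorted and $P\xi\le\xi$. Fix $j$ and put $c=(P\xi)_j$. Then $\xi_l\ge c$ for $l\le j$, and $\xi_l\le\xi_{j+1}\le c$ for $l\ge j+1$. Every index set $S$ that contains an index $l\ge j+1$ therefore satisfies
\[
\sum_{l\in S}(\xi_l-c)\le\sum_{l\le j+1}(\xi_l-c)=0 .
\]
Hence $\Phi(\xi)=P\xi$. Since $P\one\le\one$, we have $P^{k+1}\one\le P^k\one$ for all $k$. Induction gives $\Phi^k(\one)=P^k\one$, and Lemma \ref{lem:exch} applies.

Under (c), every competitor in $\Phi(\xi)_j$ puts weight at least $\alpha$ on an index $l\ge j+1$. So $\Phi(\xi)=P\xi$ for sorted $\xi\ge0$, and Lemma \ref{lem:exch} applies again. Finally, $P$ is the transition matrix of a counter that starts at $1$, increases after a success, returns to $1$ after a failure, and is absorbed at $N+1$. This gives the last assertion.
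\end{proof}

\begin{cor}\label{cor:rate}
For the rules (a), (b), and (c), respectively, let
\[
\gamma_j=\frac1\mu\prod_{i=1}^{j-1}\Big(1+\frac{i\nu}{\mu}\Big),\qquad \gamma_j=\lfloor \mathrm e\,j!\rfloor,\qquad \gamma_j=\alpha^{-j},
\]
and put $\Gamma=\gamma_1+\dots+\gamma_N$.
\begin{itemize}
\item[1)] The joint spectral radius $\lim_k\tau_k^{1/k}$ equals $\rho(P)$, and $1/\Gamma\le1-\rho(P)\le1/\gamma_N$. As $N\to\infty$, we have $1-\rho(P)\sim\mu/N!$ under (a) with $\mu=\nu$, and $1-\rho(P)\sim1/(\mathrm e\,N!)$ under (b).
\item[2)] Let $z(k+1)=W(k)z(k)+d(k)$ with $z(0)=0$ and $\diam d(k)\le1$. The supremum of $\diam z(k)$ over all times, disturbances, and rooted sequences obeying the rule is exactly $\Gamma$.
\end{itemize}
\end{cor}

\begin{proof}
The proof of Theorem \ref{thm:main} shows that $\tau_k=\|P^k\one\|_\infty$, which gives the limit. Write the solution of $h=Ph+\one$ as $h_j=\gamma_j+\dots+\gamma_N$ with unknown $\gamma_j$. In the three cases the equations become
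\[
\mu\gamma_j=1+\nu\sum_{i<j}i\gamma_i,\qquad \gamma_j=j+1+\sum_{i<j}i\gamma_i,\qquad \alpha\gamma_j=1+(1-\alpha)\sum_{i<j}\gamma_i .
\]
Subtracting consecutive equations gives the stated values. Under (b), the recursion is $\gamma_j=j\gamma_{j-1}+1$ with $\gamma_1=2$, and its solution is $\sum_{i=0}^jj!/i!=\lfloor\mathrm e\,j!\rfloor$. Now $(1-1/\gamma_N)h\le Ph\le(1-1/\Gamma)h$, and $\Gamma/\gamma_N\to1$ in the two factorial cases. This proves 1).

In 2), superposition gives $\diam z(k)\le\sum_{i<k}\tau_i$, which increases to $h_1=\Gamma$. Equality holds on the extremal networks when $d(k)$ is $0$ at the leader and $1$ at the followers.
\end{proof}

\begin{cor}\label{cor:ct}
Let $0<\mu\le\nu$ be arbitrary, and define $H=I-P$ by case (a) of \eqref{eq:P}. Let $L(t)$ be a piecewise continuous Laplacian whose digraph is rooted at each time and has edge weights in $[\mu,\nu]$. Then every solution of $\dot z=-L(t)z$ satisfies
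\[
\diam z(t)\le[\mathrm e^{-tH}\one]_1\diam z(0),
\]
and the weighted digraph $\G^*$ attains this bound for all $t$.
\end{cor}

\begin{proof}
For large $k$ and $\delta=t/k$, the Euler matrices $I-\delta L(i\delta)$ are rooted and obey (a) with parameters $\delta\mu$ and $\delta\nu$. Theorem \ref{thm:main} bounds the contraction of their product by $[(I-\delta H)^k\one]_1$, with equality on $\G^*$. Let $k\to\infty$.
\end{proof}

\subsection{Jointly rooted digraphs}

We next keep rule (c) and allow the individual digraphs to be disconnected. A sequence is \emph{$T$-rooted} if the union of any $T$ consecutive digraphs is rooted. Let $\tau_k^{(T)}$ be defined as in Problem \ref{prob}, over $T$-rooted sequences.

Different cuts can now be crossed at different times. The following lemma will show that irregular timing cannot slow the asymptotic rate. Consider independent trials, indexed by the integers, with success probability $\alpha\le1/2$. An interval of integers is \emph{full} if all its trials succeed.

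\begin{lem}\label{lem:spacing}
Let $\ell\ge5$ and $2\le T<\ell$. Take finitely many distinct intervals of $\ell$ trials each, and let $\pi$ be the probability that none is full. Suppose that two consecutive left endpoints are at distance $d<T$. Increase this distance to $T$ by translating all the intervals after the gap, and let $\pi'$ be the new probability. Then
\[
\pi\le\pi'\exp\Big(\frac{T-d}{T}\,\alpha^\ell(1-\alpha^T)\Big).
\]
\end{lem}

\begin{proof}
Let $I_1,\dots,I_p$ be the intervals before the gap and $K_1,\dots,K_q$ those after it, both listed from left to right. Let $E_i$ be the event that $I_i$ is the first full interval of the left family. Let $F_j$ be the event that $K_j$ is the last full interval of the right family. Let $\pi_L$ and $\pi_R$ be the probabilities that the respective families have no full interval.

The event $E_i$ is the intersection of $\{I_i\text{ full}\}$ with an event determined by the trials to the left of $I_i$. The symmetric statement holds for $F_j$. Hence $\Pr(E_i\cap F_j)=\Pr(E_i)\Pr(F_j)\alpha^{-o_{ij}}$, where $o_{ij}=|I_i\cap K_j|$. Inclusion--exclusion gives
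\begin{equation}\label{eq:cov}
\pi=\pi_L\pi_R+\sum_{i,j}\Pr(E_i)\Pr(F_j)(\alpha^{-o_{ij}}-1).
\end{equation}
The translation only replaces $o_{ij}$ by $\max\{o_{ij}-(T-d),0\}$. Therefore $\pi'\ge\pi_L\pi_R$ and
\[
\pi-\pi'\le(1-\alpha^{T-d})\sum_{o_{ij}>0}\Pr(E_i\cap F_j).
\]
The events in this sum are disjoint. Each implies three independent events: $I_p\cup K_1$ is full, no interval entirely to the left of $I_p$ is full, and no interval entirely to the right of $K_1$ is full. Denote the probabilities of the last two by $\bar\pi_L$ and $\bar\pi_R$. Since $|I_p\cup K_1|=\ell+d$,
\begin{equation}\label{eq:diff}
\pi-\pi'\le\alpha^\ell(\alpha^d-\alpha^T)\bar\pi_L\bar\pi_R .
\end{equation}

Let $f(t)$ be the probability that no $I_i$ ending at or before $t$ is full. The intervals that end in $(t-\ell,t]$ lie within the $2\ell-1$ trials ending at $t$. Those trials contain $\ell$ consecutive successes with probability
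\[
\kappa=\alpha^\ell\big(1+(\ell-1)(1-\alpha)\big)\le(\ell+1)2^{-\ell-1}<\tfrac5{36},
\]
where we used that this probability increases with $\alpha$. By independence, $f(t)\ge f(t-\ell)-\kappa f(t-2\ell)$. Since $f=1$ far to the left, induction gives $f(t)\ge\frac56f(t-\ell)$ for all $t$. Taking $t$ to be the right endpoint of $I_p$ yields $\bar\pi_L\le\frac65\pi_L$. Likewise $\bar\pi_R\le\frac65\pi_R$, and so $\bar\pi_L\bar\pi_R\le\frac32\pi'$.

Finally, let $\theta$ be the mean of $\alpha,\dots,\alpha^{T-1}$. We have $\theta\le(1-2^{1-T})/(T-1)\le2/(T+2)$, where the last step is direct for $T=2,3$ and follows from $T+2\le2(T-1)$ otherwise. This rearranges to $\theta\le\frac23(1+(T-1)\theta)/T$. The mean of $\alpha^d,\dots,\alpha^{T-1}$ is at most $\theta$, so
\[
\frac{\alpha^d-\alpha^T}{T-d}\le(1-\alpha)\theta\le\frac23\cdot\frac{1-\alpha^T}{T}.
\]
Insert both estimates in \eqref{eq:diff} and use $1+s\le\mathrm e^s$.
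\end{proof}

\begin{thm}\label{thm:window}
Consider rule (c) with $N\ge3$ and $T\ge1$. Put $\ell=(N-1)T+1$ and $\beta=\alpha^T$, and let $\lambda$ be the unique positive root of
\begin{equation}\label{eq:lambda}
\lambda^N=(1-\beta)\sum_{j=0}^{N-2}\beta^j\lambda^{N-1-j}+(1-\alpha)\beta^{N-1}.
\end{equation}
There are constants $c_1,c_2>0$, depending only on $N$, $T$, and $\alpha$, such that
\[
c_1\lambda^{k/T}\le\tau_k^{(T)}\le c_2\lambda^{k/T}\qquad\text{for all }k\ge0 .
\]
Moreover, $\alpha^\ell(1-\alpha^T)\le1-\lambda\le\alpha^\ell$.
\end{thm}

\begin{proof}
We begin with the lower bound. Before each step of the rotating star, insert $T-1$ steps in which the edge from the leader is absent. These steps act on the sorted follower values by $(R\xi)_j=(1-\alpha)\xi_1+\alpha\xi_j$. The resulting sequence is $T$-rooted, and one period acts by $Q=PR^{T-1}$, where
\[
(Q\xi)_j=(1-\beta)\xi_1+\beta\xi_{j+1}\quad(j<N),\qquad(Q\xi)_N=(1-\alpha)\xi_1 .
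\]
This matrix is irreducible and substochastic, with last row sum less than one, and its characteristic equation is \eqref{eq:lambda}. Hence $\lambda=\rho(Q)<1$ and $\tau_{mT}^{(T)}\ge\lambda^m$. Since $\tau_k^{(T)}$ is nonincreasing in $k$, we may take $c_1=\lambda$.

Summing the geometric series in \eqref{eq:lambda} gives
\begin{equation}\label{eq:gap}
1-\lambda=\Big(\frac\beta\lambda\Big)^{N-1}\Big(\alpha-\beta+(1-\alpha)\frac\beta\lambda\Big)\ge\alpha^\ell(1-\alpha^T).
\end{equation}
The matrices $P$ and $R$ describe a counter that is reset by every failure and can advance only on every $T$th trial. It is absorbed exactly when one run of successes covers $N$ such trials. Consequently, the probability that none of $m$ intervals of length $\ell$ with spacing $T$ is full equals
\begin{equation}\label{eq:per}
\pi_m^*=[Q^{m+N-1}\one]_1\le c\lambda^m .
\end{equation}
Identity \eqref{eq:cov}, which holds for any spacing and length, gives $\pi_m^*\ge(1-\alpha^\ell)^m$. Hence $\lambda\ge1-\alpha^\ell$.

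For $T=1$, the upper bound follows from Theorem \ref{thm:main}. Let $T\ge2$, so that $\ell\ge5$ and $T<\ell$. Fix a $T$-rooted sequence, a trajectory, and a ranking at each time. Let $S_a(s)$ be the set of the first $a$ agents at time $s$. Call the upper cut $a$ \emph{active} at step $s$ if some agent in $S_a(s+1)$ puts positive weight on an agent outside $S_a(s)$, possibly itself. We have
\[
z_{[a]}(s+1)\le(1-\alpha)z_{[1]}(s)+\alpha z_{[a']}(s)
\]
with $a'=a$ in all cases, by the positive diagonal, and with $a'=a+1$ if the cut is active. If the cut is inactive, then $S_a(s+1)=S_a(s)$ and no edge enters this set. Lower cuts are defined symmetrically.

Let $a+b\le n$. In any $T$ consecutive steps, the upper cut $a$ or the lower cut $b$ is active at least once. Otherwise two disjoint nonempty sets would have no entering edge in the union digraph. Define $\sigma_s(a,b)=(a+1,b)$ if the upper cut is active at step $s$, $\sigma_s(a,b)=(a,b+1)$ if only the lower cut is active, and $\sigma_s(a,b)=(a,b)$ otherwise. With $\Delta_{a,b}(s)=z_{[a]}(s)-z_{[n+1-b]}(s)$, we obtain
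\begin{equation}\label{eq:chain}
\Delta_{a,b}(s+1)\le(1-\alpha)\Delta_{1,1}(s)+\alpha\Delta_{\sigma_s(a,b)}(s).
\end{equation}

Run a chain on pairs, starting at $(1,1)$. At trial $i=1,\dots,k$, it applies $\sigma_{k-i}$ after a success and returns to $(1,1)$ after a failure. It is absorbed when $a+b=n+1$, where $\Delta_{a,b}=0$. The maps $\sigma_s$ are fixed by the trajectory and do not depend on the trials. Iterating \eqref{eq:chain} gives
\[
\diam z(k)\le\Pr(\text{no absorption in }k\text{ trials})\,\diam z(0).
\]
Mark trial $i$ if $\sigma_{k-i}(1,1)\ne(1,1)$. Any $T$ consecutive trials contain a mark. After a success at a marked trial, the level $a+b-1$ is at least $2$. Every $T$ further successes raise it by at least one, until absorption at level $N+1$. Thus a full interval of length $\ell$ that starts at a mark forces absorption.

Let $k\ge\ell+2T$, and consider the $m$ intervals that start at the marks $i\le k-\ell+1$. Their spacings are at most $T$ and have a sum $u\ge k-\ell-2T$. Increase the spacings to $T$ one at a time. By Lemma \ref{lem:spacing} and \eqref{eq:gap}, each unit of increase costs a factor of at most $\lambda^{-1/T}$. By \eqref{eq:per}, the probability that none of the original intervals is full is at most
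\[
\pi_m^*\,\lambda^{-((m-1)T-u)/T}\le c\lambda^{1+u/T}\le c\lambda^{(k-\ell-T)/T}.
\]
Smaller values of $k$ are covered by $\tau_k^{(T)}\le1$.
\end{proof}

\subsection{Leader-following positive consensus}

We now return to the setting of \cite{li}. The leader and the followers are
\begin{align*}
x_0(k+1)&=A_0x_0(k),& y_0(k)&=C_0x_0(k),\\
x_i(k+1)&=A_ix_i(k)+B_iu_i(k),& y_i(k)&=C_ix_i(k),\qquad 1\le i\le N,
\end{align*}
and all system matrices are nonnegative. We keep the local design conditions of \cite{li}, and impose no stability condition on $A_0$.

\begin{ass}\label{ass:local}
For each $i$, there is $K_{1i}\le0$ such that $A_i+B_iK_{1i}$ is nonnegative and Schur. There are also $X_i\ge0$ and $U_i\ge0$ with $X_iA_0=A_iX_i+B_iU_i$ and $C_iX_i=C_0$.
\end{ass}

Let $a_{ij}(k)\in\{0,1\}$ indicate whether $i$ hears $j$ at time $k$. With $w_0=x_0$ and $K_{2i}=U_i-K_{1i}X_i\ge0$, the state feedback controller of \cite{li} is
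\begin{equation}\label{ctrl}
\begin{split}
u_i(k)&=K_{1i}x_i(k)+K_{2i}w_i(k),\\
w_i(k+1)&=A_0w_i(k)+\mu A_0\sum_{j=0}^Na_{ij}(k)\big(w_j(k)-w_i(k)\big),\qquad w_i(0)=0 .
\end{split}
\end{equation}

\begin{thm}\label{thm:observer}
Suppose Assumption \ref{ass:local} holds and $0<\mu\le1/(N+1)$. Let $\varepsilon_N$ be the smallest positive root of
\begin{equation}\label{eq:eps}
\varepsilon\sum_{j=1}^N\prod_{i=2}^j(i-\varepsilon)=1 .
\end{equation}
It satisfies $1/(1!+\dots+N!)\le\varepsilon_N\le1/N!$. For nonnegative initial states and every sequence of leader-rooted digraphs, the controller \eqref{ctrl} keeps all $x_i$ and $w_i$ nonnegative. The errors $w_i-x_0$ tend to zero for all such initial states and sequences if and only if
\begin{equation}\label{eq:threshold}
\rho(A_0)<\frac1{1-\mu\varepsilon_N}.
\end{equation}
In that case $y_i-y_0\to0$ exponentially for every follower.
\end{thm}

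\begin{proof}
Take $P$ from case (a) with $\nu=\mu$, and write $g_j=\xi_j-\xi_{j+1}$. The equation $P\xi=(1-\mu\varepsilon)\xi$ reads $g_j-\sum_{i<j}ig_i=\varepsilon\xi_j$. This is equivalent to $g_1=\varepsilon\xi_1$ and $g_{j+1}=(j+1-\varepsilon)g_j$ for $j<N$. Since $\xi_1=\sum_jg_j$, a nonzero solution exists exactly when \eqref{eq:eps} holds. Hence $\rho(P)=1-\mu\varepsilon_N$, and Corollary \ref{cor:rate} gives the bounds on $\varepsilon_N$.

Let $z$ solve \eqref{sys:avg} with $W(k)=I-\mu L(k)$, starting from $0$ at the leader and $1$ at the followers. By induction, $w_i(k)=(1-z_i(k))x_0(k)$. Theorem \ref{thm:main} therefore gives
\[
0\le(1-\tau_k)x_0(k)\le w_i(k)\le x_0(k).
\]
Since $x_i(k+1)=(A_i+B_iK_{1i})x_i(k)+B_iK_{2i}w_i(k)$, the follower states stay nonnegative.

If \eqref{eq:threshold} holds, then $\tau_kx_0(k)\to0$ exponentially, and so does $w_i-x_0$. The error $\tilde x_i=x_i-X_ix_0$ satisfies
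\[
\tilde x_i(k+1)=(A_i+B_iK_{1i})\tilde x_i(k)+B_iK_{2i}(w_i(k)-x_0(k)).
\]
Thus $y_i-y_0=C_i\tilde x_i\to0$ exponentially. If \eqref{eq:threshold} fails, use the fixed digraph $\G^*$ and let $x_0(0)\ge0$ be an eigenvector for $\rho(A_0)$. Then
\[
x_0(k)-w_1(k)=\tau_k\rho(A_0)^kx_0(0)\ge\big(\rho(P)\rho(A_0)\big)^kx_0(0)\ge x_0(0),
\]
so the observer does not converge.
\end{proof}

\section{Discussion}\label{sec:discuss}

\subsection{Common copositive Lyapunov functions after sorting}

The obstruction noted in \cite{li} disappears if the coefficients of the Lyapunov function are attached to ranks and not to agents.

\begin{prop}\label{prop:lyap}
Under rule (a), the left Perron vector $p$ of $P$ is positive and sorted. The norm $V(\xi)=p^\top|\xi|\dn$, with $|\xi|$ taken entrywise, satisfies
\[
V(M\xi)\le\rho(P)V(\xi)
\]
for the follower block $M$ of every leader-rooted matrix obeying (a). No norm gives a smaller common factor.
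\end{prop}

\begin{proof}
The matrix $P$ is the leading $N\times N$ block of $Y_N^+$. By \eqref{eq:dual}, $P^\top$ preserves sorted nonnegative vectors. Since $P$ is primitive, $p$ is positive and is a limit of multiples of $(P^\top)^k\one$. Hence $p$ is sorted, and $V$ is a norm that is monotone in $|\xi|$.

As $|M\xi|\le M|\xi|$, we may assume $\xi\ge0$. Give the followers the values $\xi$, and give the leader the value $0$ and the rank $n$. Lemma \ref{lem:reduce} with $v=(p^\top,-\one^\top p)^\top$ and $t=N$ yields $p^\top(M\xi)\dn\le p^\top P\xi\dn=\rho(P)V(\xi)$. The factor is optimal because $P$ is itself one of the blocks $M$.
\end{proof}

The example in \cite{li} has the blocks $I-\mu H_1$ and $I-\mu H_2$, where
\[
H_1=\begin{bmatrix}2&-1\\-1&1\end{bmatrix},\qquad H_2=\begin{bmatrix}1&-1\\-1&2\end{bmatrix}.
\]
A strictly decreasing function $q^\top\xi$ would need both $q_2>q_1$ and $q_1>q_2$. These two digraphs are the two labelings of $\G^*$ for $N=2$. On $\R^2_+$, Proposition \ref{prop:lyap} gives the function
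\[
\max\{\xi_1,\xi_2\}+\tfrac{\sqrt5-1}{2}\min\{\xi_1,\xi_2\}
\]
with the optimal factor $1-\mu(3-\sqrt5)/2$.

\subsection{Relationships with existing results}

Cao, Morse, and Anderson \cite{cma} and Charron-Bost, F\"ugger, and Nowak \cite{cfn} bound the convergence rate on rooted digraphs through scrambling products, which leads to \eqref{eq:classical}. For equal-neighbor weights, that estimate guarantees a gap $1-\rho$ of about $1/(N(N+1)^N)$. The true gap, about $1/(\mathrm e\,N!)$, is larger by a factor exponential in $N$. For Laplacian weights, the corresponding values are $\mu^N/N$ and $\mu/N!$. Under rule (c), the gap per step changes from about $\alpha^{NT}/(NT)$ to a value within a constant factor of $\alpha^{(N-1)T+1}/T$.

The closest exact result is due to Angeli and Bliman \cite{ab}. They also express a tight rate as the spectral radius of a small positive comparison system, under the hypothesis that a spanning tree structure is preserved over time. Theorem \ref{thm:main} allows both the tree and its root to change at every step. Ofir and Morse \cite{om} study rates of general compact sets of stochastic matrices through seminorms and joint spectral radii. Our results evaluate the radius for the three standard families.

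Several ingredients have predecessors. Sorted partial sums were used by Lov\'asz and Simonovits \cite{ls} to bound mixing times. Sorted states appear in the analysis of cut-balanced systems by Hendrickx and Tsitsiklis \cite{ht} and in Chazelle's bounds on the $s$-energy \cite{chazelle}. Digraphs like $\G^*$ are familiar examples of slow random walks, and close variants maximize the ratio of stationary probabilities \cite{acp}. Rotating stars were used as slow examples in \cite{akl,otdeg}, and the theory of success runs is classical \cite{feller}. What is new here is the proof that no admissible switching sequence is slower than these networks.

Theorem \ref{thm:observer} also measures the value of bidirectional links. If the links among the followers are bidirectional, the follower block $H$ of the Laplacian is symmetric. The Cauchy--Schwarz inequality along paths to the leader gives $\|\xi\|_2^2\le N^2\xi^\top H\xi$, so $\rho(A_0)<1/(1-\mu/N^2)$ suffices. On general rooted digraphs the admissible growth margin drops to about $\mu/N!$. This threshold concerns the observer in \eqref{ctrl}, and we make no claim about observers that exchange further information.

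\section{Numerical Example}\label{sec:example}

The values in this section are evaluated from the formulas above. Take $N=5$, the size of the example in \cite{li}, and $\mu=1/6$. Equation \eqref{eq:eps} becomes
\[
\varepsilon^5-15\varepsilon^4+81\varepsilon^3-186\varepsilon^2+153\varepsilon-1=0,
\]
so $\varepsilon_5\approx0.006589$. The threshold in \eqref{eq:threshold} is approximately $1.00110$. Estimate \eqref{eq:classical} certifies convergence only up to approximately $1.000026$.

Table \ref{tab} lists the exact disturbance gain $\Gamma$ of Corollary \ref{cor:rate}. The last column is the bound obtained for both rules by summing \eqref{eq:classical} with $\alpha=1/(N+1)$ and $T=1$.

\begin{table}[h]
\centering
\begin{tabular}{r|r|r|r}
$N$ & (a), $\mu=\nu=1/(N+1)$ & (b) & $N(N+1)^N$\\ \hline
2 & 9 & 7 & 18\\
3 & 36 & 23 & 192\\
5 & 918 & 414 & 38\,880\\
10 & 44\,417\,043 & 10\,976\,183 & 259\,374\,246\,010
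\end{tabular}
\caption{Worst-case disturbance gain over switching rooted digraphs.}\label{tab}
\end{table}

\section{Conclusion}\label{sec:conclusion}

We have determined the worst-case convergence of three standard averaging rules over digraphs that are rooted at each step. At every horizon the slowest network is a leader-following one, and for interval and equal-neighbor weights it is fixed. This gives the exact growth threshold of the distributed positive observer of \cite{li} and an optimal Lyapunov function of the sorted errors. For weights bounded below and $N\ge3$, we have also found the exact asymptotic rate over sliding connectivity windows. The exact rates for interval and equal-neighbor weights under joint connectivity are not settled here.

\end{document}
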